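# Lebesgue Infinite Sums of Convex Functions: Calculus by Series of Subgradients

Claude

*Autonomous unpublished manuscript*

We describe the $\varepsilon$-subdifferential ($\varepsilon>0$) of a Lebesgue sum $f$ of proper lsc convex functions, at any point where $f$ is finite, through weighted series of approximate subgradients of the summands. A weak\* characterization holds in every locally convex space, for every index set and without further assumptions. It implies the formula of Hantoute, Jourani and Vicente-Pérez for all but at most one value of $\varepsilon$, at which we show that their formula can fail. For a countable family in finite dimensions, the $\varepsilon$-subdifferential is the closure of the set of sums of the convergent series, and no closure is needed on its relative interior. In reflexive Banach spaces, for countable families with proper lsc sum, this closure formula holds exactly when lowering finitely many weights to positive values keeps the sum lsc. We also determine when the weights can be dropped from the weak\* and the finite-dimensional results.

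*Keywords:* Lebesgue infinite sum, $\varepsilon$-subdifferential, conditionally convergent series, Lévy–Steinitz theorem.

*2020 Mathematics Subject Classification:* 49J52, 46N10, 46B15.

## 1. Introduction

Let $f_i$, $i\in I$, be proper lower semicontinuous (lsc) convex functions on a locally convex space $X$. Their Lebesgue sum is
$$f:=\sum\nolimits^{\mathcal L}_{i\in I}f_i:=\sum_{i\in I}f_i^+-\sum_{i\in I}f_i^-,$$
where $(+\infty)-(+\infty)=+\infty$. Given $\varepsilon>0$ and a point $x$ with $f(x)\in\mathbb R$, one would like to recover $\partial_\varepsilon f(x)$ from the sets $\partial_\delta f_i(x)$. When $I$ is finite, this is done by the rule of Hiriart-Urruty and Phelps [6], in the form
$$\partial_\varepsilon f(x)=\operatorname{cl}\Big(\bigcup_{\varepsilon_i\ge0,\ \sum_i\varepsilon_i\le\varepsilon}\ \sum_{i\in I}\partial_{\varepsilon_i}f_i(x)\Big).\tag{1}$$
When $I$ is infinite, there may be no summable selection on the right. For $f_i(t)=(-1)^it/i$ on $\mathbb R$, the sum $f$ is the indicator function of $\{0\}$, so $\partial_\varepsilon f(0)=\mathbb R$, while the only selection is $((-1)^i/i)_i$.

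This difficulty has been handled in several ways. Zheng [14] and Vallée and Zălinescu [13] obtained an exact rule for series of convex functions at interior points of the domain, under continuity assumptions. Duality for infinite sums is studied in [9, 10], integral functions on Suslin spaces in [3], and fuzzy rules under uniform lower semicontinuity in [5]. Correa, Hantoute and Pérez-Aros [1, Theorem 3] need no qualification condition, but they add to each integrand an indicator function built from a finite-dimensional section of $\operatorname{dom}f$.

The closest result is the main theorem of Hantoute, Jourani and Vicente-Pérez [4, Theorem 5.1]. It states that
$$\partial_\varepsilon f(x)=\operatorname{cl}\Big(\liminf_{K}\ \operatorname{cl}T_K^\varepsilon\Big),\qquad T^\varepsilon_K:=\bigcup\Big(\sum_{i\in K}\partial_{\varepsilon_i}f_i(x)+\sum_{i\in C}\partial_{\varepsilon_i}f_i^+(x)\Big).\tag{2}$$
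Here $K$ runs over the finite subsets of $I$, and $\liminf_K=\bigcup_{K_0}\bigcap_{K\supset K_0}$. The union defining $T_K^\varepsilon$ is over all countable $C\subset I\setminus K$ with $\sum_Cf_i^+(x)=\sum_{I\setminus K}f_i^+(x)$ and all $\varepsilon_i\ge0$ with $\sum\varepsilon_i\le\varepsilon$. The sum over $C$ consists of sums of summable selections. In [4], each $\partial_{\varepsilon_i}f_i^+(x)$ is then expressed through the functions $\lambda_if_i$, $0\le\lambda_i\le1$. Thus (2) involves three limit operations, uses new subgradients for every $K$, and alters the summands outside $K$.

Our starting point is that, in the example above, $\partial_\varepsilon f(0)$ is exactly the set of sums of the convergent rearrangements of $\sum(-1)^i/i$. We therefore allow conditional convergence. Suppose for this description that $I$ is countable, and call *$\varepsilon$-series* any series $\sum_n\mu_nx_n^*$ such that
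$$x_n^*\in\partial_{\varepsilon_n}f_{i_n}(x),\qquad \mu_n>0,\qquad \sum_{n:\,i_n=i}\mu_n=1\ \ (i\in I),\qquad\sum_n\mu_n\varepsilon_n\le\varepsilon .$$
A function may be visited many times, but its total weight is one.

The main result is Theorem 5.2. Under the assumptions of [4] alone, it says that $x^*\in\partial_\varepsilon f(x)$ if and only if every weak\* neighborhood of $x^*$ contains all but finitely many partial sums of some $\varepsilon$-series. One sequence of subgradients thus serves all large sets $K$ at once, and neither positive parts nor normal sets appear. When $\dim X<\infty$, again without further assumptions, the set $\Sigma_\varepsilon(x)$ of sums of convergent $\varepsilon$-series satisfies
$$\partial_\varepsilon f(x)=\operatorname{cl}\Sigma_\varepsilon(x)\tag{3}$$
and contains the relative interior of $\partial_\varepsilon f(x)$. The same is true in reflexive Banach spaces, with norm convergence, for the *stable* families of Definition 3.2. These include all families of continuous real-valued convex functions with proper lsc sum. Apart from the statement on relative interiors, the theorem also covers uncountable index sets.

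Three complements make the picture precise.

- Theorem 5.2 implies (2), unless $\varepsilon$ is the least number for which $\partial_\varepsilon f(x)\neq\emptyset$ (Corollary 5.3). In that case, which occurs only if $f$ is not lsc at $x$, formula (2) can be false (Example 5.4).
- For countable families with proper lsc sum, stability is necessary for (3) to hold for all $\varepsilon>0$. Among Banach spaces, (3) holds for all countable families exactly in finite dimensions, and for all stable countable families exactly in reflexive spaces (Theorem 5.5).
- For $I=\mathbb N$ and $\dim X<\infty$, read the sum in (1) as the set of sums of convergent rearrangements of selections. Then the right-hand side of (1) is either empty or equal to $\partial_\varepsilon f(x)$, and an explicit condition on the data decides which (Theorem 5.6). This is a convex counterpart of the Lévy–Steinitz theorem, which enters the proof.

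Section 2 fixes the notation and gives three lemmas. Stable families are introduced in Section 3. Section 4 expands affine minorants of $f$ into series of affine minorants of the $f_i$, and Section 5 derives the subdifferential formulas.

## 2. Notation and preliminary results

Throughout, $X$ is a real Hausdorff locally convex space, and its dual $X^*$ carries a locally convex topology $\tau$ compatible with the pairing. We sometimes assume that $(X^*,\tau)$ is a Fréchet space. This covers reflexive Banach spaces $X$ with the dual norm topology, and duals of Fréchet spaces with their weak\* topology.

We write $\Gamma_0(X)$ for the proper lsc convex functions on $X$, and $\mathcal F(I)$ for the finite subsets of the non-empty set $I$, directed by inclusion. Finite sets count as countable. The interior of a set relative to its affine hull is denoted by $\operatorname{ri}$. If $g(x)\in\mathbb R$, then $\partial_\varepsilon g(x)$ is the set of all $x^*\in X^*$ with $\langle x^*,y-x\rangle\le g(y)-g(x)+\varepsilon$ for every $y\in X$.

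Let $\mathcal A(X)$ be the space of continuous affine functions on $X$. We denote the linear part of $a\in\mathcal A(X)$ by $a'$, and topologize $\mathcal A(X)$ by identifying $a$ with $(a',a(0))\in X^*\times\mathbb R$. Each function in $\Gamma_0(X)$ is the supremum of its minorants in $\mathcal A(X)$.

Call a set $M\subset\mathcal A(X)^m$ *admissible* if it is non-empty and convex, all components of its elements are $\le0$ at the origin, and subtracting nonnegative constants from the components does not lead out of $M$.

**Lemma 2.1.** *Let $M\subset\mathcal A(X)^m$ be admissible and let $a\in\mathcal A(X)^m$. If*
$$\sum_{j=1}^mt_ja_j(y_j)\le\sup_{b\in M}\sum_{j=1}^mt_jb_j(y_j)\quad\text{for all }y_j\in X,\ t_j>0,$$
*then $a\in\operatorname{cl}M$.*

*Proof.* Otherwise, separation gives $v_j\in X$, $t_j\in\mathbb R$ and $\delta>0$ such that
$$\sum_j\big(\langle b_j',v_j\rangle+t_jb_j(0)\big)\le\sum_j\big(\langle a_j',v_j\rangle+t_ja_j(0)\big)-\delta\quad\text{for all }b\in M.$$
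Since $b_j(0)$ can be lowered at will, $t_j\ge0$. A small increase of every $t_j$ does not increase the left-hand side and changes the right-hand side by less than $\delta/2$. So we may assume that all $t_j>0$. Taking $y_j=v_j/t_j$ gives a contradiction. $\square$

We use the following classical facts. Assertion (i) is the Steinitz lemma with the constant of [2], applied to the vectors $v_l-v/m$. Assertion (ii) is the Lévy–Steinitz theorem ([12]; see also [8]).

**Lemma 2.2.** *Let $X$ be a normed space of finite dimension $d$.*

(i) *Vectors $v_1,\dots,v_m\in X^*$ of norm at most $\rho$, with sum $v$, can be ordered so that all partial sums have norm at most $2d\rho+\|v\|$.*

(ii) *If $\sum_nv_n$ converges to $v$ in $X^*$, then the sums of its convergent rearrangements form the set $v+\Gamma^\perp$, where $\Gamma:=\{y\in X:\sum_n|\langle v_n,y\rangle|<\infty\}$.*

When terms may be subdivided, (i) has an elementary substitute in every dimension.

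**Lemma 2.3.** *Let $p_1\le p_2\le\cdots$ be seminorms on a vector space, and let $b_k=v_{k,1}+\dots+v_{k,m_k}$. Assume that the partial sums of $\sum_kb_k$ are Cauchy for every $p_j$. For integers $R_k\ge1$, form a new series by writing, successively for $k=1,2,\dots$, the string $v_{k,1}/R_k,\dots,v_{k,m_k}/R_k$ exactly $R_k$ times. For suitable $R_k$, its partial sums are Cauchy for every $p_j$. They contain those of $\sum_kb_k$ as a subsequence.*

*Proof.* Take $R_k\ge k\sum_lp_k(v_{k,l})$. A partial sum ending in the $k$th group equals $b_1+\dots+b_{k-1}+tb_k+r$, with $t\in[0,1]$ and $p_k(r)\le1/k$. Moreover, $p_j(b_k)\to0$ for each $j$. $\square$

## 3. Stable sums of functions

The Lebesgue sum of numbers $\alpha_i\in\mathbb R\cup\{+\infty\}$ is finite exactly when $\sum_i|\alpha_i|<\infty$. It is monotone in the $\alpha_i$, and adding an absolutely summable family adds its sum. We need three more properties. The first identifies it with the upper sum of [5]; for the second, compare [4, Lemma 3.2].

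**Lemma 3.1.** *Let $\alpha_i\in\mathbb R\cup\{+\infty\}$, $i\in I$, and $\alpha:=\sum^{\mathcal L}_{i\in I}\alpha_i$.*

(i) *$\alpha=\limsup_{K\in\mathcal F(I)}\sum_{i\in K}\alpha_i$.*

(ii) *There is a countable set $J_0$ such that $\sum^{\mathcal L}_{i\in J}\alpha_i=\alpha$ whenever $J_0\subset J\subset I$.*

(iii) *If $I$ is countable, $\lambda^N\in[0,1]^I$ has finite support and $\lambda_i^N\to1$ for each $i$, then $\limsup_N\sum_{i:\,\lambda^N_i>0}\lambda_i^N\alpha_i\le\alpha$.*

*Proof.* Suppose that $\sum\alpha_i^+=+\infty$. Then every finite set is contained in finite sets with arbitrarily large sums, which gives (i), and (iii) is trivial. Suppose that $\sum\alpha_i^+<+\infty$. Then the net in (i) converges to $\alpha$, and (iii) follows from dominated convergence for the positive parts and Fatou's lemma for the negative parts. Finally, (ii) holds because a sum of nonnegative terms is attained on a countable subset. $\square$

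From now on, $f_i\in\Gamma_0(X)$, $f_J:=\sum^{\mathcal L}_{i\in J}f_i$ for $J\subset I$, and $f:=f_I$. These sums are convex by Lemma 3.1(i). Let $\Theta$ be the convex set of all $\theta\in\,]0,1]^I$ with $\theta_i=1$ outside a finite set, and put
$$f^\theta:=\sum\nolimits^{\mathcal L}_{i\in I}\theta_if_i .$$
The functions $f^\theta$ and $f$ take the value $+\infty$ at the same points, and likewise the value $-\infty$.

**Definition 3.2.** The family $(f_i)$ is *stable* if $f^\theta\in\Gamma_0(X)$ for every $\theta\in\Theta$.

**Proposition 3.3.** *Assume that $f$ is proper. The family $(f_i)$ is stable in each of the following cases.*

(i) *$\dim X<\infty$.*

(ii) *$f$ is lsc and every $f_i$ is real-valued and continuous.*

(iii) *There are $a_i\in\mathcal A(X)$ with $a_i\le f_i$ such that $\sum_ia_i$ converges absolutely at each point and is continuous. This includes finite families and nonnegative families.*

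*Proof.* In case (ii), $f^\theta$ differs from $f$ by a continuous function. In case (iii), $f^\theta=\sum\theta_i(f_i-a_i)+\sum\theta_ia_i$, and any sum of nonnegative lsc functions is lsc.

In case (i), it suffices to show that $f$ is lsc, since the family $(\theta_if_i)$ satisfies the same assumptions. Take $z\in\operatorname{ri}\operatorname{dom}f$, $y\in\operatorname{cl}\operatorname{dom}f$, and $\gamma>0$ such that $w:=z-\gamma(y-z)\in\operatorname{dom}f$. By convexity, for $t\in[0,1]$,
$$f_i(z+t(y-z))\ge-m_i,\qquad m_i:=|f_i(z)|+\gamma^{-1}\big(|f_i(z)|+|f_i(w)|\big).$$
Since $\sum m_i<\infty$, the function $t\mapsto f(z+t(y-z))$ is lsc on $[0,1]$, as in case (iii). By [11, Theorem 7.5],
$$f(y)\le\lim_{t\uparrow1}f(z+t(y-z))=(\operatorname{cl}f)(y).\qquad\square$$

**Example 3.4.** In an infinite-dimensional normed space, take a biorthogonal system $(e_n,e_n^*)_{n\ge1}$, scaled so that $e_n\to0$. Put $f_0:=2\sum_n|e_n^*|$ and $f_n:=e_n^*$. Then $f=\sum_n(2|e_n^*|+e_n^*)$ belongs to $\Gamma_0(X)$. If $\theta_0=1/4$ and all other weights are $1$, then $f^\theta(-e_n)=-1/2$ while $f^\theta(0)=0$. So the family is not stable.

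## 4. Reduction to series of affine functions

In this section we assume that $f_i(0)=0$ for all $i$, and we fix admissible sets $A_i\subset\mathcal A(X)$ with $f_i=\sup A_i$ pointwise. We do not require $A_i$ to contain all affine minorants of $f_i$, which will let us pass to subspaces.

Both constructions below correct a remainder block by block, as in the usual proofs of the Lévy–Steinitz theorem [8]. The additional task is to keep the remainder below the part of $f$ that has not yet been used. The next lemma shows that this is possible with an arbitrarily small remainder.

**Lemma 4.1.** *Let $(f_i)$ be stable, $\theta\in\Theta$ and $\emptyset\ne K\in\mathcal F(I)$. Let $M$ be the set of pairs $(b,c)\in\mathcal A(X)^2$ such that*
$$b\in\sum_i(\theta_i-\vartheta_i)A_i,\qquad c\le f^\vartheta,$$
*for some $\vartheta\in\Theta$ with $\vartheta\le\theta$ and $\vartheta_i\le\theta_i/2$ for $i\in K$. Then $(a,0)\in\operatorname{cl}M$ for every $a\in\mathcal A(X)$ with $a\le f^\theta$.*

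*Proof.* The sum defining $b$ has finitely many nonzero coefficients, and at least one. The $A_i$ are convex, and $f^\vartheta(y)$ is affine in $\vartheta$ for $y\in\operatorname{dom}f=\operatorname{dom}f^\vartheta$. Also $f^\vartheta\in\Gamma_0(X)$ and $f^\vartheta(0)=0$. Hence $M$ is admissible. Fix $y,z\in X$ and $s,t>0$. By Lemma 2.1, it suffices to show that
$$\sigma:=\sup_{(b,c)\in M}\big(sb(y)+tc(z)\big)\ge sa(y).$$
For fixed $\vartheta$, stability shows that the supremum of $c(z)$ is $f^\vartheta(z)$. So $\sigma=+\infty$ if $f(z)=+\infty$.

Otherwise, $\sum_i|f_i(z)|<\infty$. Given $\delta>0$, Lemma 3.1(i) provides a finite set $B\supset K$ with
$$\sum_{i\notin B}|f_i(z)|\le\delta,\qquad\sum_{i\in B}\theta_if_i(y)\ge a(y)-\delta .$$
For $0<\gamma\le1/2$, take $\vartheta=\gamma\theta$ on $B$ and $\vartheta=\theta$ elsewhere. This yields
$$\sigma\ge s(1-\gamma)(a(y)-\delta)-t\gamma\sum_{i\in B}|f_i(z)|-t\delta .$$
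Let $\gamma\downarrow0$ and then $\delta\downarrow0$. $\square$

**Proposition 4.2.** *Let $(f_i)$ be stable, and let $a\in\mathcal A(X)$ satisfy $a\le f$. Let $\eta>0$, let $J_0\subset I$ be countable, and let $p_1\le p_2\le\cdots$ be continuous seminorms on $\mathcal A(X)$. Then there are a countable set $J\supset J_0$ and a series $\sum_n\mu_na_n$, with $i_n\in J$, $a_n\in A_{i_n}$ and $\mu_n>0$, such that:*

(i) *$\sum_{n:\,i_n=i}\mu_n=1$ for each $i\in J$;*

(ii) *the partial sums $S_N$ are Cauchy for every $p_k$, and $\lim_Np_1(S_N-a)\le\eta$;*

(iii) *$f_J\le f$, provided that the $p_k$ generate the topology of $\mathcal A(X)$.*

*Proof.* We may assume that $J_0=\{j_1,j_2,\dots\}$ is non-empty, with repetitions allowed. Put $\eta_k:=2^{-k-1}\eta$, $\theta^0\equiv1$ and $c_0:=a$.

Given $\theta^{k-1}\in\Theta$ and $c_{k-1}\le f^{\theta^{k-1}}$, apply Lemma 4.1 with $K=\{j_k\}\cup\{i:\theta^{k-1}_i<1\}$. We obtain $\theta^k\in\Theta$, with $\theta^k\le\theta^{k-1}$ and $\theta^k\le\theta^{k-1}/2$ on $K$, and affine functions
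$$b_k=\sum_i(\theta_i^{k-1}-\theta^k_i)a_i^k\quad(a_i^k\in A_i),\qquad c_k\le f^{\theta^k},$$
such that $p_k(b_k-c_{k-1})\le\eta_k$ and $p_k(c_k)\le\eta_k$.

The set $J:=\bigcup_k\{i:\theta_i^k<1\}$ is countable and contains $J_0$. Once a weight is below $1$, it is at least halved at every later step. Hence $\theta_i^k\to0$ and $\sum_k(\theta_i^{k-1}-\theta_i^k)=1$ for $i\in J$.

Since $p_k(b_{k+1})\le\eta_k+\eta_{k+1}$, the partial sums of $\sum b_k$ are Cauchy for every $p_j$, and
$$p_1(b_1+\dots+b_k-a)\le\eta_1+\sum_{l\ge1}(\eta_l+\eta_{l+1})=\eta .$$
Apply Lemma 2.3 to the terms of the $b_k$ that have positive coefficients. Subdivision preserves the total weight of each index, so the resulting series satisfies (i) and (ii).

Under the assumption in (iii), $c_k\to0$. For $y\in\operatorname{dom}f$, dominated convergence gives
$$0=\lim_kc_k(y)\le\lim_kf^{\theta^k}(y)=f(y)-f_J(y).\qquad\square$$

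We now look for series that visit each index only once. Let $I=\mathbb N$ and let $X$ be a finite-dimensional normed space. For $\rho>0$, consider the Pasch–Hausdorff envelopes
$$f_{i,\rho}(y):=\inf_{v\in X}\{f_i(v)+\rho\|y-v\|\}.$$
Each of them is either identically $-\infty$ or real-valued and convex. Its affine minorants are the affine minorants $a$ of $f_i$ with $\|a'\|\le\rho$. The relevant condition is the following.

**(R)** *For every $\rho>0$ there is $F\in\mathcal F(\mathbb N)$ such that the functions $f_{i,\rho}$, $i\notin F$, are real-valued and $\sum^{\mathcal L}_{i\notin F}f_{i,\rho}$ nowhere takes the value $-\infty$.*

Condition (R) makes sense without the normalization $f_i(0)=0$. It is unaffected by a change of norm, a translation of the variable, or the addition of absolutely summable constants.

**Proposition 4.3.** *Let $I=\mathbb N$ and $\dim X=d<\infty$, and assume (R). Then $f$ is proper, and every affine minorant of $f$ is a limit of sums of convergent series $\sum_na_{\pi(n)}$, where $a_i\in A_i$ and $\pi$ is a permutation of $\mathbb N$.*

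*Proof.* We use the norm $\|a\|:=\|a'\|+|a(0)|$ on $\mathcal A(X)$. For $k\ge0$, put $\rho_k:=2^{-k}$ and $g_i^k:=f_{i,\rho_k}$, and let $F_k$ be the set given by (R) for $\rho_k$. For finite $K\supset F_k$, put $G^k_K:=\sum^{\mathcal L}_{i\notin K}g_i^k$. Since $g_i^k(0)\le0$, this function is proper. By Proposition 3.3(i), it belongs to $\Gamma_0(X)$.

We construct increasing finite sets $K_k\supset F_k\cup\{1,\dots,k\}$ and affine functions $c_k\le G^k_{K_k}$. Start with $K_0:=F_0$, any affine $c_0\le G^0_{K_0}$, and any $a_i\in A_i$ for $i\in K_0$.

*Step 1: a fractional block.* Given $K_k$ and $c_k$, choose a finite set $H\supsetneq K_k$ containing $F_{k+1}\cup\{1,\dots,k+1\}$. For finite $B\subset\mathbb N\setminus H$, let $M_B$ consist of the pairs
$$b=\sum_{i\in H\setminus K_k}a_i+\sum_{i\in B}\lambda_ia_i,\qquad c=\sum_{i\in B}(1-\lambda_i)e_i+r,\tag{4}$$
where $\lambda_i\in[0,1]$, and $a_i\le g_i^k$, $e_i\le g_i^{k+1}$ and $r\le G^{k+1}_{H\cup B}$ are affine. Each $M_B$ is admissible.

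For $j\notin H\cup B$, the function $g_j^{k+1}$ is real-valued. By [11, Theorem 16.4], $r$ is therefore the sum of an affine minorant of $g_j^{k+1}$ and one of $G^{k+1}_{H\cup B\cup\{j\}}$. Taking $\lambda_j=0$, we see that $M_B$ increases with $B$. Thus $M:=\bigcup_BM_B$ is admissible.

Fix $y,z\in X$ and $s,t>0$. Taking all $\lambda_i=1$ gives, for every $B$,
$$\sup_{(b,c)\in M}\big(sb(y)+tc(z)\big)\ge s\sum_{i\in(H\cup B)\setminus K_k}g_i^k(y)+t\,G^{k+1}_{H\cup B}(z).$$
The last term is either always $+\infty$ or tends to $0$ as $B$ increases. By Lemma 3.1(i), the first term on the right has upper limit $sG^k_{K_k}(y)\ge sc_k(y)$. So Lemma 2.1 provides a pair (4) with $\|b-c_k\|\le\rho_k$ and $\|c\|\le\rho_k$.

*Step 2: rounding.* We use the vertex argument familiar from the Shapley–Folkman lemma. Keep $a_i$, $e_i$ and $r$ fixed. The vectors $\lambda\in[0,1]^B$ that give the same pair $(b,c)$ form a non-empty polytope, cut out of the cube by $2d+2$ linear equations. Passing to a vertex, we may assume that at most $2d+2$ of the $\lambda_i$ lie in $]0,1[$. Put $B^+:=\{i\in B:\lambda_i\ge1/2\}$ and
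$$K_{k+1}:=H\cup B^+,\qquad b_{k+1}:=\sum_{i\in K_{k+1}\setminus K_k}a_i,\qquad c_{k+1}:=\sum_{i\in B\setminus B^+}e_i+r .$$
Then $c_{k+1}\le G^{k+1}_{K_{k+1}}$. We retain the $a_i$ with $i\in K_{k+1}\setminus K_k$ and discard the others chosen at this step.

The linear parts of the $a_i$ and $e_i$ in (4) have norm at most $\rho_k$. So rounding changes each of $b'$ and $c'$ by at most $(d+1)\rho_k$. All terms in (4) are $\le0$ at the origin and no coefficient is more than doubled, so $|b(0)|$ and $|c(0)|$ are at most doubled. Consequently,
$$\|c_{k+1}\|\le(d+3)\rho_k,\qquad\|b_{k+1}\|\le2\|c_k\|+(d+3)\rho_k .$$
This completes the induction and shows that $\sum_k\|b_k\|<\infty$.

*Step 3: one convergent series.* By Lemma 2.2(i), the block $K_{k+1}\setminus K_k$ can be ordered so that the partial sums of its $a_i$ have norm at most $2d\rho_k+\|b_{k+1}\|$. Here we use again that the values $a_i(0)$ have the same sign. Listing $K_0$ and then the successive blocks, we obtain a convergent series $\sum_na_{\pi(n)}$ with $a_i\le f_i$ for all $i$.

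By Lemma 2.1, there are $\alpha_i\in A_i$ with $\|\alpha_i-a_i\|\le2^{-i}$. Then $\sum_n\alpha_{\pi(n)}$ converges to some $\sigma\in\mathcal A(X)$, and $\sum_i|\alpha_i(0)|<\infty$ because $\alpha_i(0)\le0$. Lemma 3.1(iii) gives $\sigma\le f$, so $f$ is proper.

*Step 4: density.* Let $\Gamma:=\{y:\sum_i|\langle\alpha_i',y\rangle|<\infty\}$ and
$$D:=\sigma+\Gamma^\perp+\bigcup_{m\ge1}\ \sum_{i=1}^m(A_i-\alpha_i).$$
By Lemma 2.2(ii), each element of $D$ is the sum of a series of the required form: rearrange $\sum_n\alpha_{\pi(n)}$ and replace finitely many terms. In particular, it is $\le0$ at the origin. As the union is increasing, $D$ is admissible.

If $y\notin\Gamma$, then $\sup_{b\in D}b(y)=+\infty$. If $y\in\Gamma$, then
$$\sup_{b\in D}b(y)=\sigma(y)+\sum_i\big(f_i(y)-\alpha_i(y)\big)=f(y).$$
By Lemma 2.1, every affine minorant of $f$ lies in $\operatorname{cl}D$. $\square$

## 5. Series formulas for the subdifferential

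We return to arbitrary functions $f_i\in\Gamma_0(X)$, $i\in I$.

**Definition 5.1.** Let $f(x)\in\mathbb R$, $\varepsilon>0$, and let $J\subset I$ be non-empty and countable. An *$\varepsilon$-series at $x$ over $J$* is a series $\sum_{n\ge1}\mu_nx_n^*$, not necessarily convergent, together with $i_n\in J$ and $\varepsilon_n\ge0$ such that
$$x_n^*\in\partial_{\varepsilon_n}f_{i_n}(x),\qquad\mu_n>0,\qquad\sum_{n:\,i_n=i}\mu_n=1\ \ (i\in J),\qquad\sum_n\mu_n\varepsilon_n\le\varepsilon .$$

Put $\mathcal J_x:=\{I\}$ if $I$ is countable. Otherwise, let $\mathcal J_x$ consist of the non-empty countable sets $J\subset I$ with $f_J\le f$ and $f_J(x)=f(x)$. We denote by $\Sigma_\varepsilon(x)$ the set of sums of the $\tau$-convergent $\varepsilon$-series at $x$ over members of $\mathcal J_x$.

Adding the subgradient inequalities and using Lemma 3.1(iii), we see that the partial sums $s_N$ of an $\varepsilon$-series over $J$ satisfy
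$$\limsup_N\langle s_N,y-x\rangle\le f_J(y)-f_J(x)+\varepsilon\quad\text{for all }y\in X.\tag{5}$$
In particular, $\operatorname{cl}\Sigma_\varepsilon(x)\subset\partial_\varepsilon f(x)$ always holds.

**Theorem 5.2.** *Let $f_i\in\Gamma_0(X)$, $i\in I$, and $f=\sum^{\mathcal L}_{i\in I}f_i$. Let $f(x)\in\mathbb R$ and $\varepsilon>0$.*

(i) *A point $x^*\in X^*$ belongs to $\partial_\varepsilon f(x)$ if and only if, for every weak\* neighborhood $U$ of $x^*$ and every countable $J_0\subset I$, there is an $\varepsilon$-series at $x$ over some $J\supset J_0$ whose partial sums eventually lie in $U$.*

(ii) *If $(f_i)$ is stable, then (i) also holds with $\tau$-neighborhoods, in particular with Mackey neighborhoods.*

(iii) *Assume that $\dim X<\infty$, or that $(f_i)$ is stable and $(X^*,\tau)$ is a Fréchet space. Then*
$$\partial_\varepsilon f(x)=\operatorname{cl}\Sigma_\varepsilon(x).$$
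*If in addition $I$ is countable, then $\operatorname{ri}\partial_\varepsilon f(x)\subset\Sigma_\varepsilon(x)$.*

*Proof.* Replacing $f_i$ by $f_i(x+\cdot)-f_i(x)$, we assume that $x=0$ and $f_i(0)=0$. This preserves stability. In (iii) we take $J_0=I$ if $I$ is countable. Otherwise we let $J_0$ be the countable set of indices at which the original values $f_i(x)$ are nonzero. Then any countable $J\supset J_0$ with $f_J\le f$ for the new family belongs to $\mathcal J_x$ for the original one.

*Sufficiency in (i) and (ii).* Given $y\in X$ and $\delta>0$, take $U=\{z^*:\langle x^*-z^*,y\rangle<\delta\}$, and let $J_0$ be given by Lemma 3.1(ii) for the numbers $f_i(y)$. Then (5) yields $\langle x^*,y\rangle\le f(y)+\varepsilon+\delta$.

*Necessity in (ii).* Let $x^*\in\partial_\varepsilon f(0)$, so that $x^*-\varepsilon\le f$. Choose a continuous seminorm $q$ with $\{z^*:q(z^*-x^*)<2\}\subset U$. Since $f\in\Gamma_0(X)$ and $f(0)=0$, some continuous affine minorant of $f$ exceeds $-\varepsilon$ at the origin. A convex combination of it with $x^*-\varepsilon$ gives $a\in\mathcal A(X)$ such that
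$$a\le f,\qquad a(0)>-\varepsilon,\qquad q(a'-x^*)<1.\tag{6}$$
Apply Proposition 4.2 with $A_i=\{b\in\mathcal A(X):b\le f_i\}$, with $p_k(b)=q(b')+|b(0)|$ for all $k$, and with $\eta=\min\{1,a(0)+\varepsilon\}$. Put $x_n^*:=a_n'$ and $\varepsilon_n:=-a_n(0)$. Then $x_n^*\in\partial_{\varepsilon_n}f_{i_n}(0)$ and
$$\sum_n\mu_n\varepsilon_n=-\lim_NS_N(0)\le-a(0)+\eta\le\varepsilon .$$
So $\sum\mu_nx_n^*$ is an $\varepsilon$-series. Its partial sums satisfy $\lim_Nq(s_N-x^*)<2$, and hence eventually lie in $U$.

*Necessity in (i).* We may assume that $U$ is defined by finitely many vectors of $X$. Let $L$ be their span. The function $f|_L$ is proper, because $f(0)=0$ and $f\ge x^*-\varepsilon$. By Proposition 3.3(i), the family $(f_i|_L)$ is stable. Repeat the previous paragraph in $L$, with the admissible sets
$$A_i=\{b|_L:\ b\in\mathcal A(X),\ b\le f_i\}.\tag{7}$$
Each resulting $a_n$ extends to a continuous affine minorant of $f_{i_n}$ on $X$. The linear parts of these extensions give the required $\varepsilon$-series.

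*The equality in (iii).* We may assume that $\partial_\varepsilon f(0)\ne\emptyset$. Then $f$ is proper, so the family is stable in the finite-dimensional case as well. Repeat the proof of necessity in (ii) with $p_k(b)=q_k(b')+|b(0)|$, where $q=q_1\le q_2\le\cdots$ generate $\tau$. The series now converges, its sum lies in $U$, and $f_J\le f$ by Proposition 4.2(iii). Thus $U$ meets $\Sigma_\varepsilon(x)$.

*The relative interior.* We adapt the argument for sets closed under convex series [7]. Let $I$ be countable and $x^*\in\operatorname{ri}\partial_\varepsilon f(0)$. In the subspace parallel to the affine hull of $\partial_\varepsilon f(0)$, take a decreasing base $(W_m)_{m\ge1}$ of neighborhoods of $0$ with $x^*+W_1\subset\partial_\varepsilon f(0)$. Put $w_0:=0$. By the density just proved, we can successively choose $z_m\in\Sigma_\varepsilon(0)$ such that
$$w_m:=2(x^*+w_{m-1}-z_m)\in W_m .$$
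Then $\sum_{m\le k}2^{-m}z_m=(1-2^{-k})x^*-2^{-k-1}w_k\to x^*$.

Write $z_m$ as the sum of an $\varepsilon$-series $\sum_n\mu_{m,n}x^*_{m,n}$ over $I$, with partial sums $s_{m,N}$. Choose $N_1<N_2<\cdots$ with $q_k(s_{m,N_k}-z_m)\le1/k$ for $m\le k$. Then
$$t_k:=\sum_{m\le k}2^{-m}s_{m,N_k}\to x^*.$$
With $t_0:=0$, each difference $t_k-t_{k-1}$ is a finite sum of terms $2^{-m}\mu_{m,n}x^*_{m,n}$, and each pair $(m,n)$ occurs for exactly one $k$. Lemma 2.3 turns these terms into a series converging to $x^*$. Since $\sum_m2^{-m}=1$, it is an $\varepsilon$-series over $I$. $\square$

Intersecting over $\varepsilon>0$ gives the corresponding descriptions of $\partial f(x)$. We next deduce formula (2) from part (i).

**Corollary 5.3.** *If $f(x)\in\mathbb R$ and $0<\delta<\varepsilon$, then*
$$\partial_\delta f(x)\subset\liminf_{K\in\mathcal F(I)}\operatorname{cl}T_K^\varepsilon\subset\partial_\varepsilon f(x).$$
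*Hence (2) holds unless $\varepsilon$ is the least number for which $\partial_\varepsilon f(x)\neq\emptyset$.*

*Proof.* Put $h_i:=f_i$ for $i\in K$, $h_i:=f_i^+$ for $i\notin K$, and $g_K:=\sum^{\mathcal L}_ih_i$. Adding subgradient inequalities gives $\operatorname{cl}T_K^\varepsilon\subset\partial_\varepsilon g_K(x)$. Since $g_K\to f$ pointwise, the second inclusion follows.

Let $x^*\in\partial_\delta f(x)$, and let $K$ be any finite set with $\sum_{i\notin K}|f_i(x)|<\varepsilon-\delta$. Let $T$ be the set of sums of finitely supported selections of $(\partial_{\varepsilon_i}h_i(x))_{i\in I}$, where $\sum_i\varepsilon_i\le\varepsilon$. This is a convex subset of $T_K^\varepsilon$, so it suffices to show that $x^*$ lies in its weak\* closure.

Given a weak\* neighborhood of $x^*$, take a $\delta$-series over some $J\supset K$ as in Theorem 5.2(i). Grouping terms by index, write $s_N=\sum_i\lambda_iu_i$, where $\lambda_i\in[0,1]$, $u_i\in\partial_{\delta_i}f_i(x)$ and $\sum\lambda_i\delta_i\le\delta$. These quantities depend on $N$, and terms with $\lambda_i=0$ are read as $0$. Fix $v_i\in\partial_1f_i(x)$ for $i\in K$. Then
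$$\lambda_iu_i+(1-\lambda_i)v_i\in\partial_{\lambda_i\delta_i+1-\lambda_i}f_i(x)\quad(i\in K),\qquad\lambda_iu_i\in\partial_{\lambda_i\delta_i+|f_i(x)|}f_i^+(x)\quad(i\notin K).$$
As $N\to\infty$, we have $\lambda_i\to1$ for $i\in K$. So $s_N+\sum_{i\in K}(1-\lambda_i)v_i\in T$ for large $N$, and the added vector tends to $0$. This proves the first inclusion.

The last assertion follows because, by convexity, $\bigcup_{0<\delta<\varepsilon}\partial_\delta f(x)$ is dense in $\partial_\varepsilon f(x)$ whenever it is non-empty. $\square$

The exceptional value of $\varepsilon$ is not excluded in [4, Theorem 5.1], but it has to be. Theorem 5.2(i) holds at that value too.

**Example 5.4.** On $X=\ell^2\times\mathbb R$, with variable $(y,t)$, consider the indicator function $\varphi$ of $\{(y,t):\sum_n|y_n|\le1\}$, together with the functions $\psi_n:=y_n$ and $\chi_n:=2^{-n}(t-1)$, $n\ge1$. Their Lebesgue sum $f$ equals $\sum_ny_n+t-1$ on $\operatorname{dom}\varphi$ and $+\infty$ elsewhere. It is proper, and $(0,1)\in\partial_1f(0,0)$.

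Suppose that $(u,v)\in\partial_1g_K(0,0)$ for all finite $K\supset K_0$, with $g_K$ as above. Then $(u,v)\in\partial_1f(0,0)$, which forces $v=1$. We may assume that $\varphi\in K_0$. Put $\beta:=\sum_{\chi_m\notin K_0}2^{-m}>0$. For $K=K_0\cup\{\psi_n\}$ we have $g_K(0,0)=\beta-1$ and $g_K(-e_n,1)=-1$, where $e_n$ is the $n$th unit vector. The subgradient inequality gives $-u_n+1\le1-\beta$. Thus $u_n\ge\beta$ for all $n$, which is impossible in $\ell^2$. So the right-hand side of (2) is empty for $\varepsilon=1$.

The assumptions in Theorem 5.2(iii) are sharp in the following sense.

**Theorem 5.5.** (i) *Let $I$ be countable and $f\in\Gamma_0(X)$. If (3) holds at some $x\in\operatorname{dom}f$ for all $\varepsilon>0$, then $(f_i)$ is stable.*

(ii) *Let $X$ be a Banach space and $\tau$ any compatible topology. Formula (3) holds for all countable families in $\Gamma_0(X)$, all $x\in f^{-1}(\mathbb R)$ and all $\varepsilon>0$ if and only if $\dim X<\infty$. It holds for all stable countable families if and only if $X$ is reflexive.*

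*Proof.* (i) Normalize so that $x=0$ and $f_i(0)=0$. Fix $\theta\in\Theta$, and put $K:=\{i:\theta_i<1\}$ and $h:=\sum_{i\in K}(1-\theta_i)f_i$. Then $f=f^\theta+h$.

Let $x^*=\sum_n\mu_nx_n^*$ belong to $\Sigma_\varepsilon(0)$, which is non-empty by (3). Put $a_n:=x_n^*-\varepsilon_n\le f_{i_n}$. Since $1-\theta_i<1$, there are $\nu_n\in[0,\mu_n]$, only finitely many of them nonzero, with $\sum_{n:\,i_n=i}\nu_n=1-\theta_i$ for all $i$. Then $b:=\sum\nu_na_n\le h$. In the series $\sum(\mu_n-\nu_n)a_n$, the index $i$ has total weight $\theta_i$. So Lemma 3.1(iii) gives $x^*-\varepsilon-b\le f^\theta$.

Thus every $f^\theta$ has a continuous affine minorant, and its lsc hull satisfies $x^*-\varepsilon\le\operatorname{cl}f^\theta+h$. By (3), the supremum of the functions $x^*-\varepsilon$ over all $\varepsilon>0$ and $x^*\in\Sigma_\varepsilon(0)$ is $f$. Hence $\operatorname{cl}f^\theta=f^\theta$ on $\operatorname{dom}h$.

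Finally, let $\vartheta=\theta/2$ on $K$ and $\vartheta=1$ elsewhere, and take a continuous affine minorant $c$ of $f^\vartheta$. The function $c+\frac12\sum_{i\in K}\theta_if_i$ is an lsc minorant of $f^\theta$ that equals $+\infty$ outside $\operatorname{dom}h$. So $\operatorname{cl}f^\theta=f^\theta$ everywhere.

(ii) The positive statements follow from Theorem 5.2(iii) for the norm topology. They pass to weaker compatible topologies by (5). In infinite dimensions, Example 3.4 and part (i) give a family for which (3) fails.

Suppose that $X$ is not reflexive. Then it has a separable nonreflexive closed subspace $Y$. Fix $\xi\in Y^{**}\setminus Y$. For each $y\in Y\setminus\{0\}$, the functionals $\xi$ and $y$ on $Y^*$ are linearly independent. So some $u\in X^*$ satisfies $\xi(u|_Y)=1$ and $\langle u,y\rangle>0$. By the Lindelöf property, countably many such $u$ suffice for all $y\in Y\setminus\{0\}$. List them as $u_1,u_2,\dots$, repeating each infinitely often, and put
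$$f_{2n}:=u_n,\qquad f_{2n-1}:=\operatorname{dist}(\cdot,Y).$$
Every $f^\theta$ is the indicator function of $\{0\}$. So the family is stable and $\partial_\varepsilon f(0)=X^*$.

Approximate subgradients of $\operatorname{dist}(\cdot,Y)$ at $0$ vanish on $Y$. Therefore every $\varepsilon$-series over $\mathbb N$ satisfies
$$\xi(s_N|_Y)=\sum_{n\le N,\ i_n\text{ even}}\mu_n\to+\infty .$$
Its partial sums are unbounded, hence not weak\* convergent. Thus $\Sigma_\varepsilon(0)=\emptyset$. $\square$

It remains to decide when the weights can be dropped. For $I=\mathbb N$, call an $\varepsilon$-series *simple* if it has the form $\sum_nx^*_{\pi(n)}$, where $\pi$ is a permutation of $\mathbb N$, $x_i^*\in\partial_{\varepsilon_i}f_i(x)$ and $\sum_i\varepsilon_i\le\varepsilon$. Let $P_\varepsilon(x)$ be the set of sums of convergent simple $\varepsilon$-series.

**Theorem 5.6.** *Let $f_i\in\Gamma_0(X)$, $i\in\mathbb N$, let $f(x)\in\mathbb R$ and $\varepsilon>0$.*

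(i) *Let $\dim X<\infty$. If (R) holds, then $\partial_\varepsilon f(x)=\operatorname{cl}P_\varepsilon(x)\ne\emptyset$. If (R) fails, then $P_\varepsilon(x)=\emptyset$.*

(ii) *Let $X$ be arbitrary and $x^*\in\partial_\varepsilon f(x)$. The series in Theorem 5.2(i) can be chosen simple for every $U$ if and only if the functions $f_i(x+\cdot)|_L$ satisfy (R) for every finite-dimensional subspace $L\subset X$.*

*Proof.* Normalize as before, and take $L=X$ in (i).

Assume (R) on $L$. By Propositions 4.3 and 3.3(i), $f|_L\in\Gamma_0(L)$. In case (i), this gives $\partial_\varepsilon f(0)\ne\emptyset$. Given $x^*\in\partial_\varepsilon f(0)$ and a seminorm $q$ on $L^*$, choose $a\in\mathcal A(L)$ as in (6). Proposition 4.3, applied to the sets (7), gives a convergent series $\sum a_{\pi(n)}$ whose sum $\sigma$ satisfies $\sigma(0)>-\varepsilon$ and $q(\sigma'-x^*|_L)<1$. Extend each $a_i$ to a continuous affine minorant of $f_i$ on $X$. The linear parts form a simple $\varepsilon$-series that converges on $L$ to $\sigma'$. Together with (5), this proves the positive statements.

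Conversely, fix $L$ and $\rho>0$. Suppose that the partial sums of a simple $\varepsilon$-series, restricted to $L$, eventually lie in a ball of radius $\rho/2$ in $L^*$. Such a series exists if $P_\varepsilon(0)\ne\emptyset$ in (i), or if the approximation property in (ii) holds. Then $\|x_i^*|_L\|\le\rho$ for all $i$ outside a finite set $F$. For these $i$, the function $a_i:=x_i^*|_L-\varepsilon_i$ minorizes the envelope $f_{i,\rho}$ of $f_i|_L$, which is therefore real-valued. For each $y\in L$, the partial sums of the numbers $a_i(y)$, $i\notin F$, taken in the order $\pi$, are bounded. By Lemma 3.1(iii), $\sum^{\mathcal L}_{i\notin F}f_{i,\rho}(y)>-\infty$. So (R) holds on $L$. $\square$

**Corollary 5.7.** *Let $f_i:\mathbb R^d\to\mathbb R$, $i\in\mathbb N$, be convex, with $f_i\to0$ pointwise and $f$ proper. Then $\partial_\varepsilon f(x)=\operatorname{cl}P_\varepsilon(x)$ for all $x\in\operatorname{dom}f$ and $\varepsilon>0$.*

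*Proof.* Fix $\rho>0$ and $y\in\mathbb R^d$. If $u_i\in\partial f_i(y)$ and $e$ is a coordinate vector, then
$$|\langle u_i,e\rangle|\le\max\{f_i(y+e),f_i(y-e)\}-f_i(y)\to0.$$
Hence $f_{i,\rho}(y)=f_i(y)$ for all large $i$. Taking $y=0$ shows that $f_{i,\rho}$ is real-valued for $i$ outside a finite set $F$. For any $y$, the sum $\sum^{\mathcal L}_{i\notin F}f_{i,\rho}(y)$ is obtained from $f(y)>-\infty$ by changing or deleting finitely many real terms. So (R) holds. $\square$

**Remark 5.8.** Neither the weights nor the closure can be removed from (3) in general, even in finite dimensions.

For the weights, take $f_i(t)=\max\{-it,\,it-1\}$ on $\mathbb R$. Then $f$ is the indicator function of $\{0\}$, and Theorem 5.2(iii) gives $\Sigma_\varepsilon(0)=\mathbb R$. Testing at $t=1/(2i)$ shows that every $x_i^*\in\partial_{\varepsilon_i}f_i(0)$ satisfies $x_i^*\le i(2\varepsilon_i-1)$. So $x_i^*\to-\infty$ whenever $\sum\varepsilon_i<\infty$, and $P_\varepsilon(0)=\emptyset$.

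For the closure, take the support functions of the cone $Q=\{u\in\mathbb R^3:u_3\ge(u_1^2+u_2^2)^{1/2}\}$ and of the line $\Lambda=\mathbb R(1,0,1)$. Then $(0,1,0)\in\operatorname{cl}(Q+\Lambda)=\partial_\varepsilon f(0)$. Every term of an $\varepsilon$-series at $0$ lies in $Q\cup\Lambda$, so it satisfies $u_3\ge u_1$, with equality only on $\Lambda$. Hence $(0,1,0)\notin\Sigma_\varepsilon(0)$.

## References

[1] R. Correa, A. Hantoute, P. Pérez-Aros: *Qualification conditions-free characterizations of the ε-subdifferential of convex integral functions*, Appl. Math. Optim. 83 (2021) 1709–1737; arXiv:1804.00621.

[2] V. S. Grinberg, S. V. Sevast'yanov: *Value of the Steinitz constant*, Funct. Anal. Appl. 14 (1980) 125–126.

[3] A. Hantoute, A. Jourani: *Subdifferential and conjugate calculus of integral functions with and without qualification conditions*, J. Convex Analysis 30/1 (2023) 17–49.

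[4] A. Hantoute, A. Jourani, J. Vicente-Pérez: *Lebesgue infinite sums of convex functions: subdifferential calculus*, J. Convex Analysis 30/3 (2023) 1053–1072.

[5] A. Hantoute, A. Y. Kruger, M. A. López: *Optimality conditions and subdifferential calculus for infinite sums of functions*, arXiv:2409.00573 (2024).

[6] J.-B. Hiriart-Urruty, R. R. Phelps: *Subdifferential calculus using ε-subdifferentials*, J. Funct. Analysis 118 (1993) 154–166.

[7] G. J. O. Jameson: *Convex series*, Proc. Cambridge Philos. Soc. 72 (1972) 37–47.

[8] M. I. Kadets, V. M. Kadets: *Series in Banach Spaces: Conditional and Unconditional Convergence*, Birkhäuser, Basel (1997).

[9] G. Li, K. F. Ng: *On extension of Fenchel duality and its application*, SIAM J. Optim. 19 (2008) 1489–1509.

[10] D. T. Luc, M. Volle: *Duality for optimization problems with infinite sums*, SIAM J. Optim. 29 (2019) 1819–1843.

[11] R. T. Rockafellar: *Convex Analysis*, Princeton University Press, Princeton (1970).

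[12] E. Steinitz: *Bedingt konvergente Reihen und konvexe Systeme*, J. Reine Angew. Math. 143 (1913) 128–176.

[13] C. Vallée, C. Zălinescu: *Series of convex functions: subdifferential, conjugate and applications to entropy minimization*, J. Convex Analysis 23/4 (2016) 1137–1160.

[14] X. Y. Zheng: *A series of convex functions on a Banach space*, Acta Math. Sinica (N.S.) 14 (1998) 77–84.
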